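\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}

\title{Convergence of high-index saddle dynamics\\ for saddle points with gapless stable modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of high-index saddle dynamics (HiSD) on critical manifolds relies on a gap $\mu$ between the zero and the positive Hessian eigenvalues. In large systems with a broken continuous symmetry this gap closes, and the known convergence radii vanish with it. We give a local theory that survives this limit. We assume that the Hessian is bounded and Lipschitz, that its first $s$ eigenvalues are negative and separated from zero, and that the others are at least $-\Lambda\|\nabla E\|-\Gamma\|\nabla E\|^2$. Discrete HiSD of index $s$, with one subspace iteration per step, then converges to a Morse--Bott manifold from an initial error $r_0$ of order $\min\{1,(\Lambda\sqrt{\log(1/\mu)})^{-1}\}$. The gradient decays like $r_0/t$, with constants independent of $\mu$ and of the dimension. The order of this radius is optimal. For the larger admissible indices and $\Lambda>0$, the worst-case radius is only $O(\mu)$. If $\Lambda=0$, no Morse--Bott condition is needed. A Nesterov variant has energy error $O(r_0^2/t^2)$ for $t$ up to order $1/(\Lambda r_0)$. Finally, we verify the assumptions for uniformly stable saddle points of finite-range lattice energies with a continuous symmetry, in dimension at least three, or in dimension two for abelian symmetries. For these energies the convergence radius is independent of the system size.
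\end{abstract}

\section{Introduction}
Saddle points determine the barriers and pathways of an energy landscape. High-index saddle dynamics (HiSD) \cite{YZZ} computes them by reflecting the gradient in the lowest Hessian eigenvectors. It extends the dimer method \cite{HJ} and gentlest ascent dynamics \cite{EZ} to any index, and it underlies the construction of solution landscapes \cite{PRL}. Its convergence near nondegenerate saddle points is well understood \cite{LO,LZCZ,SZZZ}.

Continuous symmetries produce critical manifolds. Luo, Yin, Zhang and Zhang \cite{LYZZ} treated a Morse--Bott manifold of index $s$ and dimension $m$ whose nonzero Hessian eigenvalues have modulus at least $\mu$. They proved that discrete HiSD with accurate eigenvectors and any index $k\in[s,s+m]$ converges linearly from a distance of order $\mu^2$. Lin, Yin and Zhang \cite{LYZ} obtained exponential stability of a symmetry-reduced dynamics, again under a spectral gap. At a nondegenerate saddle point, Shi, Zhang, Zheng and Zhu \cite{SZZZ} obtained a radius of order $\mu$ for the idealized flow.

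However, the symmetry that creates the zero eigenvalues also closes the gap. Applying a symmetry operation that varies slowly in space costs little energy, so the zero modes are the edge of a band of Goldstone modes \cite{GSW}. In a periodic box of side $N$ one has $\mu\sim N^{-2}$, and the radius in \cite{LYZZ} is of order $N^{-4}$. Factoring out the symmetry does not remove this band. Ill-conditioning has been addressed by preconditioning \cite{GOP,HSZZ}, curvature scaling \cite{SCS} and momentum \cite{LZZ,DS}, and dimension-free complexity bounds are known under uniform nondegeneracy \cite{SZZ}. To our knowledge, no convergence estimate for HiSD itself is uniform as the stable spectrum approaches zero.

In this paper we replace the gap by a lower bound for the $(s+1)$-th eigenvalue,
\[
\lambda_{s+1}\geqslant-\Lambda\|\nabla E\|-\Gamma\|\nabla E\|^2 .
\]
We still require a bounded Lipschitz Hessian whose first $s$ eigenvalues are separated from zero. Let $r_0$ be the initial error in the position and the unstable subspace. For $r_0$ below a constant that depends on neither $\mu$ nor the dimension, we obtain the following results.
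\begin{itemize}
\item Discrete $s$-HiSD converges to a Morse--Bott manifold as soon as $\Lambda r_0\sqrt{\log(1/\mu)}$ is small, and $\|\nabla E\|=O(r_0/t)$ uniformly in $\mu$. If $\Lambda=0$, it converges to a critical point whatever the degeneracy (Theorems \ref{thm:euler} and \ref{thm:mb}).
\item With Nesterov momentum $t/(t+4)$, the energy error is $O(r_0^2/t^2)$ as long as $\Lambda r_0t$ is small (Theorem \ref{thm:nes}).
\item The factor $\sqrt{\log(1/\mu)}$ is optimal. For $\Lambda>0$ and $s<k\leqslant s+m$ the radius can be $O(\mu)$, so the admissible indices of \cite{LYZZ} are far from equivalent (Theorem \ref{thm:sharp}).
\item For symmetric lattice energies in dimension $n\geqslant3$ (or $n=2$ in the abelian case), a stability condition at the saddle point alone implies the lower bound with $\Lambda=O(N^{-n/2})$. The convergence radius is then independent of $N$ (Theorem \ref{thm:lattice}).
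\end{itemize}

Section \ref{sec:2} recalls the setting and the algorithms. Section \ref{sec:3} contains the convergence analysis and the examples showing sharpness. Section \ref{sec:4} treats lattice energies, and Section \ref{sec:5} concludes. The lemmas are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:2}
\subsection{Critical manifolds}
For a $C^2$ energy $E$ on an open subset of $\R^d$, write $g=\nabla E$ and $H=\nabla^2E$, and let $\lambda_1\leqslant\dots\leqslant\lambda_d$ be the eigenvalues of $H$. Norms are Euclidean or spectral, and $B(x,r)$ is an open ball. If $\M$ is a submanifold of critical points, then $T_\theta\M\subset\ker H(\theta)$ on $\M$. When equality holds, $\M$ is called a Morse--Bott manifold.

\subsection{Numerical algorithms of HiSD}
Let $P_t$ be the orthogonal projection onto the $k$ directions held by the algorithm at step $t$. The explicit Euler scheme of $k$-HiSD is
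\begin{equation}\label{eq:euler}
\theta_{t+1}=\theta_t-\beta(I-2P_t)g(\theta_t).
\end{equation}
Its Nesterov variant \cite{LiuZZ,LYZZ} starts from $\theta_{-1}=\theta_0$ and reads
\begin{equation}\label{eq:nes}
\xi_t=\theta_t+\gamma_t(\theta_t-\theta_{t-1}),\qquad
\theta_{t+1}=\xi_t-\beta(I-2P_t)g(\xi_t).
\end{equation}
We take $\gamma_t=t/(t+4)$, which is slightly more damped than the choice $t/(t+3)$ in \cite{LYZZ}. In both schemes an eigensolver computes $P_{t+1}$ from $P_t$ and $H(\theta_{t+1})$, as an approximation of the projection onto the lowest $k$ eigenvectors.

\section{Analysis of HiSD with gapless stable modes}\label{sec:3}
\subsection{Notations}
Fix a critical point $\theta^*$, an index $0\leqslant s<d$ and a ball $\B=B(\theta^*,\rho)$. Put $E^*=E(\theta^*)$.

\begin{assumption}\label{ass:A}
There are constants $M,\Gamma>0$, $L\geqslant\nu>0$ and $\Lambda\in[0,\Gamma]$ such that, on $\B$:
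\begin{enumerate}
\item[(i)] $\|H\|\leqslant L$, and $H$ is $M$-Lipschitz;
\item[(ii)] $\lambda_s\leqslant-\nu$ (no condition if $s=0$);
\item[(iii)] $\lambda_{s+1}\geqslant-\omega(\|g\|)$, where $\omega(a)=\Lambda a+\Gamma a^2$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (iii) holds near every point of a Morse--Bott manifold of index $s$, because the negative part of $\lambda_{s+1}$ is at most $M$ times the distance to the manifold, and $\|g\|$ is comparable to that distance. This general argument only gives $\Lambda\sim M/\mu$. Our results are useful when $\Lambda$ is much smaller. For example, let $E=\widetilde E\circ\Phi$, where $\Phi$ is a diffeomorphism and $\nabla^2\widetilde E$ has at most $s$ negative eigenvalues. The chain rule gives (iii) with $\Lambda=\sup\|D^2\Phi\|\|D\Phi^{-1}\|$, however degenerate $\widetilde E$ is. Section \ref{sec:4} derives (iii) from symmetry.
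\end{remark}

Fix $\rho_0\in(0,\rho)$ with $L\rho_0\leqslant1$, $M\rho_0\leqslant\nu/4$ and $\omega(L\rho_0)\leqslant\nu/4$. On $B(\theta^*,\rho_0)$ we have $\omega(\|g\|)\leqslant2\Gamma\|g\|$ and $\lambda_{s+1}\geqslant-\nu/4$. The projection $P(\theta)$ onto the lowest $s$ eigenvectors is therefore well defined there, and the Davis--Kahan theorem \cite{DK} gives
\begin{equation}\label{eq:DK}
\|P(\theta)-P(\theta')\|\leqslant(2M/\nu)\|\theta-\theta'\|.
\end{equation}
Write $P_*=P(\theta^*)$ and $H_*=H(\theta^*)$.

\begin{assumption}\label{ass:S}
The index is $k=s$, and $0<\beta<1/L$. There are $q\in[0,1)$ and $e_*>0$ such that
\[
\|P_{t+1}-P(\theta_{t+1})\|\leqslant q\|P_t-P(\theta_{t+1})\|
\]
whenever $\theta_{t+1}\in B(\theta^*,\rho_0)$ and $\|P_t-P(\theta_{t+1})\|\leqslant e_*$.
\end{assumption}

An exact eigensolver qualifies. So does a single subspace iteration with the matrix $I-\beta H(\theta_{t+1})$, since it multiplies the tangent of the largest principal angle by at most $(1+\beta\nu/4)/(1+\beta\nu)$.

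The next assumption is used only where stated.

\begin{assumption}\label{ass:B}
The point $\theta^*$ lies on a relatively closed $m$-dimensional $C^2$ submanifold $\M\subset\B$ of critical points, and $\lambda_{s+m+1}\geqslant\mu$ on $\M$, where $0<\mu\leqslant\min\{\nu,1/2\}$.
\end{assumption}

The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $L,M,\nu,\rho,\Gamma,\beta,q,e_*$. \emph{They do not depend on $d$, $s$, $m$, $\mu$ or $\Lambda\in[0,\Gamma]$.} Along an iteration we write $g_t=g(\theta_t)$, $H_t=H(\theta_t)$ and
\[
u_t=\theta_t-\theta^*,\qquad p_t=P(\theta_t)g_t,\qquad e_t=\|P_t-P(\theta_t)\|,\qquad r_0=\|u_0\|+e_0 .
\]
If $r_0$ is small and the iterates remain close to $\theta^*$, then \eqref{eq:DK} and induction give
\begin{equation}\label{eq:e}
e_{t+1}\leqslant qe_t+C\|\theta_{t+1}-\theta_t\|,\qquad e_t\leqslant e_0+C\max_{j\leqslant t}\|u_j\|.
\end{equation}
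We often use the following elementary fact. If nonnegative sequences satisfy $a_t\leqslant C(\bar q^{\,t}a_0+\sum_{i<t}\bar q^{\,t-1-i}b_i)$ with a constant $\bar q<1$, then
\begin{equation}\label{eq:sum}
\sum_{t\leqslant n+1}(t+1)^ja_t^l\leqslant C\Big(a_0^l+\sum_{t\leqslant n}(t+1)^jb_t^l\Big),\qquad j\in\{0,1\},\ l\in\{1,2\}.
\end{equation}

\subsection{Hidden convexity}
Linearization at $\theta^*$ controls only a region of size $\mu/M$. We use instead the map and the merit function
\[
X(\theta)=\theta+\frac2\nu P_*g(\theta),\qquad
\Psi(\theta)=E(\theta)-E^*+\frac1\nu\|P_*g(\theta)\|^2 .
\]
The function $f=\Psi\circ X^{-1}$ is a partial Legendre transform in the unstable directions, up to quadratic terms. Another way of turning a saddle search into a minimization is given in \cite{GLZ}. We show that $f$ has the same gradient as $E$ and that its whole Hessian obeys a bound like (iii). The first lemma turns such a bound into an inequality between distant points, with an error that involves the gradient at \emph{one endpoint only}. Inequalities of this form define $\varphi$-convex and primal lower nice functions \cite{DMT,Pol}.

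\begin{lemma}[two-point inequality]\label{lem:two}
Let $f$ be bounded and $C^2$ on $B(x,R)$, and let $\varpi\geqslant0$ be nondecreasing. Suppose that $\nabla^2f\succeq-\varpi(\|\nabla f\|)I$ and $\varpi(\|\nabla f\|)\leqslant\|\nabla f\|/(2R)$ on this ball. Then for $y\in B(x,R)$,
\[
f(y)\geqslant f(x)+\ip{\nabla f(x)}{y-x}-\tfrac12\varpi(2\|\nabla f(x)\|)\|y-x\|^2 .
\]
\end{lemma}

\begin{lemma}[hidden convexity]\label{lem:key}
Under Assumption \ref{ass:A}, for $\theta,\theta'\in B(\theta^*,c)$,
\begin{equation}\label{eq:key}
E(\theta')\geqslant E(\theta)+\ip{g(\theta)}{\theta'-\theta}-\frac1\nu\|P_*(g(\theta')-g(\theta))\|^2-C\omega(\|g(\theta)\|)\|\theta'-\theta\|^2 .
\end{equation}
In particular, $\Psi\geqslant0$ on $B(\theta^*,c)$, and all critical points in this ball have energy $E^*$.
\end{lemma}

\begin{lemma}[descent]\label{lem:desc}
Under Assumption \ref{ass:A}, if $0<\beta<1/L$ and $\|\theta-\theta^*\|+\|Q-P_*\|\leqslant c$, then
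\[
\Psi\big(\theta-\beta(I-2Q)g(\theta)\big)\leqslant\Psi(\theta)-\tfrac\beta4\|g(\theta)\|^2 .
\]
Consequently $\|g\|^2+|E-E^*|\leqslant C\Psi$ on $B(\theta^*,c)$.
\end{lemma}

\begin{lemma}[error bound]\label{lem:eb}
Under Assumptions \ref{ass:A} and \ref{ass:B}, if $\|\theta-\theta^*\|\leqslant c$ and $\|g(\theta)\|<\mu^2/(4M)$, then
\[
\dist(\theta,\M)\leqslant2\|g(\theta)\|/\mu,\qquad \Psi(\theta)\leqslant C\|g(\theta)\|^2/\mu .
\]
\end{lemma}

\subsection{Local convergence of discrete HiSD}
\begin{theorem}[gap-free rates]\label{thm:euler}
Under Assumptions \ref{ass:A} and \ref{ass:S}, let $T\in\mathbb N$, $r_0\leqslant c$ and $\Lambda r_0\sqrt{\log(T+2)}\leqslant c$. Then the scheme \eqref{eq:euler} satisfies, for $0\leqslant t\leqslant T$,
\begin{equation}\label{eq:rates}
\|\theta_t-\theta^*\|\leqslant Cr_0,\qquad \|g(\theta_t)\|\leqslant\frac{Cr_0}{t+1},\qquad |E(\theta_t)-E^*|\leqslant\frac{Cr_0^2}{t+1}.
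\end{equation}
If $\Lambda=0$, these bounds hold for all $t$, and $\theta_t$ converges to a critical point of index $s$ and energy $E^*$.
\end{theorem}

\begin{proof}
Suppose that $\|u_t\|\leqslant Kr_0$ for $t\leqslant n$, where $n\leqslant T$. The constant $K\geqslant1$ is fixed below. The constants $C$ do not depend on it, and $c$ is chosen after it. Since $\beta L<1$, we have $U:=\max_{t\leqslant n+1}\|u_t\|\leqslant2Kr_0$. Thus \eqref{eq:e} and Lemmas \ref{lem:key} and \ref{lem:desc} apply.

All sums below run over $t\leqslant n$. Put $\Psi_t=\Psi(\theta_t)$ and $S=\sum\Psi_t$. We have $\Psi_0\leqslant Cr_0^2$ and $\frac\beta4\|g_t\|^2\leqslant\Psi_t-\Psi_{t+1}$. Summing with the weights $1$ and $t+1$, and using \eqref{eq:e} and \eqref{eq:sum}, we get
\begin{equation}\label{eq:l2}
\sum(\|g_t\|^2+e_t^2)\leqslant Cr_0^2,\qquad \sum(t+1)\|g_t\|^2\leqslant CS .
\end{equation}
Taylor's formula gives
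\begin{equation}\label{eq:grec}
g_{t+1}=\big(I-\beta H_t(I-2P(\theta_t))\big)g_t+O\big((e_t+\|g_t\|)\|g_t\|\big).
\end{equation}
Applying $P(\theta_{t+1})=P(\theta_t)+O(\|g_t\|)$ yields $\|p_{t+1}\|\leqslant(1-\beta\nu)\|p_t\|+C(e_t^2+\|g_t\|^2)$. Hence the reflected part of the gradient is summable:
\begin{equation}\label{eq:l1}
\sum\|P_tg_t\|\leqslant\sum(\|p_t\|+e_t\|g_t\|)\leqslant Cr_0 .
\end{equation}

Inequality \eqref{eq:key} with $(\theta,\theta')=(\theta_t,\theta^*)$ gives $\ip{g_t}{u_t}\geqslant\Psi_t-C\|g_t\|^2-C\Lambda\|g_t\|U^2$. Therefore
\begin{align*}
\|u_{t+1}\|^2-\|u_t\|^2&=-2\beta\ip{g_t}{u_t}+4\beta\ip{P_tg_t}{u_t}+\beta^2\|g_t\|^2\\
&\leqslant-2\beta\Psi_t+C\big(\|g_t\|^2+U\|P_tg_t\|+\Lambda U^2\|g_t\|\big).
\end{align*}
Let $\ell=\log(T+2)$. By \eqref{eq:l2} and the Cauchy--Schwarz inequality, $\sum\|g_t\|\leqslant C\sqrt{S\ell}$. Summation and \eqref{eq:l1} now give
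\[
U^2+S\leqslant C\big(r_0^2+r_0U+\Lambda U^2\sqrt{S\ell}\big).
\]
By Young's inequality, there is a constant $C_1\geqslant1$ with
\[
U^2+S\leqslant C_1(r_0^2+\Lambda^2\ell U^4)\leqslant C_1(1+16K^4c^2)r_0^2 .
\]
Choose $K^2=2C_1$, and then $c$ with $16K^4c^2\leqslant1$. We obtain $U^2+S\leqslant K^2r_0^2$, so the induction reaches $n=T$. Since $\Psi_t$ is nonincreasing,
\begin{equation}\label{eq:psi}
\Psi_t\leqslant Cr_0^2/(t+1),\qquad t\leqslant T .
\end{equation}
This proves the first and third bounds in \eqref{eq:rates}.

For the gradient, \eqref{eq:e}, \eqref{eq:sum} and \eqref{eq:l2} give $\sum(t+1)(\|g_t\|^2+e_t^2)\leqslant Cr_0^2$. Hence $\sum_{t/2\leqslant j\leqslant t}(\|g_j\|+e_j)\leqslant Cr_0$. The matrix in \eqref{eq:grec} has norm at most $1+\beta\omega(\|g_t\|)$, so $\|g_{j+1}\|\leqslant(1+Ce_j+C\|g_j\|)\|g_j\|$. It follows that $\|g_t\|\leqslant C\|g_j\|$ for $t/2\leqslant j\leqslant t$, and
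\[
(t+1)^2\|g_t\|^2\leqslant C\sum_{j\leqslant t}(j+1)\|g_j\|^2\leqslant Cr_0^2 .
\]

If $\Lambda=0$, then $T$ is arbitrary and $e_t\to0$. Any cluster point $\theta_\infty$ is a critical point of energy $E^*$, and it has index $s$ by (ii) and (iii). Assumption \ref{ass:A} also holds on $B(\theta_\infty,\rho/2)$. We apply the first bound in \eqref{eq:rates} with center $\theta_\infty$, starting from a late iterate close to $\theta_\infty$. This gives $\sup_{j\geqslant t}\|\theta_j-\theta_\infty\|\leqslant C(\|\theta_t-\theta_\infty\|+e_t)$, and the right side tends to zero along a subsequence.
\end{proof}

The horizon in Theorem \ref{thm:euler} is exponentially long in $(\Lambda r_0)^{-2}$. This leaves enough time to reach the region where even a very small gap takes effect.

\begin{theorem}[convergence radius]\label{thm:mb}
Under Assumptions \ref{ass:A}, \ref{ass:S} and \ref{ass:B}, suppose that
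\[
r_0\leqslant c,\qquad \Lambda r_0\sqrt{\log(1/\mu)}\leqslant c .
\]
Then the scheme \eqref{eq:euler} satisfies \eqref{eq:rates} for all $t\geqslant0$ and converges to a point $\theta_\infty\in\M$. For all sufficiently large $t$, we have $\|\theta_t-\theta_\infty\|\leqslant Cr_0e^{-c\mu t}$.
\end{theorem}

\begin{proof}
Let $T=\lceil\mu^{-4}\rceil$. Theorem \ref{thm:euler} applies with horizon $2T$, and \eqref{eq:psi} gives $\Psi_T\leqslant Cr_0^2\mu^4$. Consider $t\geqslant T$, for as long as the iterates stay in a small fixed ball on which \eqref{eq:e} and the lemmas hold. Lemma \ref{lem:desc} gives $\|g_t\|\leqslant C\Psi_T^{1/2}<\mu^2/(4M)$. Lemma \ref{lem:eb} then gives $\Psi_{t+1}\leqslant(1-c\mu)\Psi_t$, so
\[
\|g_t\|^2\leqslant C\Psi_t\leqslant Cr_0^2\mu^4e^{-c\mu(t-T)} .
\]
The steps after time $T$ thus have total length at most $Cr_0\mu$. Hence the iterates never leave the ball, and they converge at the stated rate. The limit lies in $\M$ by Lemma \ref{lem:eb}. For $t\geqslant2T$ the right side above is at most $Cr_0^2/(t+1)^2$, which extends \eqref{eq:rates} to all $t$.
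\end{proof}

\subsection{Nesterov acceleration}
\begin{theorem}[accelerated gap-free rates]\label{thm:nes}
Under Assumptions \ref{ass:A} and \ref{ass:S}, let $T\in\mathbb N$, $r_0\leqslant c$ and $\Lambda r_0T\leqslant c$. Then the scheme \eqref{eq:nes} with $\gamma_t=t/(t+4)$ satisfies, for $1\leqslant t\leqslant T$,
\[
\|\theta_t-\theta^*\|\leqslant Cr_0,\qquad |E(\theta_t)-E^*|\leqslant\frac{Cr_0^2}{t^2},\qquad \min_{j\leqslant t}\|g(\theta_j)\|\leqslant\frac{Cr_0}{t^{3/2}} .
\]
If $\Lambda=0$, these bounds hold for all $t\geqslant1$.
\end{theorem}

The energy rate equals the optimal rate of gradient methods for smooth convex minimization \cite{Nes}. The Lyapunov function below is of the type used in that setting \cite{CD,SBC,ACPR}. Our task is to show that the reflection and the lack of convexity produce summable errors.

\begin{proof}
Put $\Delta_t=\theta_t-\theta_{t-1}$, $h_t=g(\xi_t)$, $\varepsilon_t=2\beta P_th_t$ and $F_t=E(\theta_t)-E^*$. Then $\theta_{t+1}=\xi_t-\beta h_t+\varepsilon_t$ and
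\[
\beta\|h_t\|=\|\theta_{t+1}-\xi_t\|\leqslant\|\Delta_t\|+\|\Delta_{t+1}\| .
\]
Define
\[
\Theta_n^2=r_0^2+\max_{t\leqslant n}\big(\|u_t\|^2+(t+1)^2\|\Delta_t\|^2\big)+\sum_{t\leqslant n}(t+1)\|\Delta_t\|^2 .
\]
Suppose that $\Theta_n\leqslant Kr_0$ for some $n<T$, with $K\geqslant2$ and the same convention on constants as before. We have $\|\Delta_1\|\leqslant r_0$. For $n\geqslant1$, the bound $\|h_n\|\leqslant\|h_{n-1}\|+L\|\xi_n-\xi_{n-1}\|$ gives $\|\Delta_{n+1}\|\leqslant C(\|\Delta_n\|+\|\Delta_{n-1}\|)$. Hence $\Theta:=\Theta_{n+1}\leqslant CKr_0$, and we may assume $\Theta^2\leqslant r_0$.

Sums below run over $t\leqslant n$. For such $t$,
\[
\|h_t\|+\|g_{t-1}\|+\|g_t\|+\|g_{t+1}\|\leqslant C(\|\Delta_t\|+\|\Delta_{t+1}\|)\leqslant\frac{C\Theta}{t+1}.
\]
Let $\sigma_t=\|\Delta_t\|^2+\|\Delta_{t+1}\|^2+e_t^2$. By \eqref{eq:e} and \eqref{eq:sum}, $\sum(t+1)\sigma_t\leqslant C\Theta^2$.

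\emph{Step 1: the unstable component.}
Let $\tilde p_t=P(\theta_t)h_t$. Taylor's formula and \eqref{eq:DK} give
\[
\tilde p_t=(1+\gamma_t)p_t-\gamma_tp_{t-1}+O(\sigma_t),\qquad
p_{t+1}=(I+\beta H_t)P(\theta_t)\tilde p_t+O(\sigma_t).
\]
Thus $z_t=(p_t,p_{t-1})$ satisfies
\[
z_{t+1}=\Big(\mathcal J+O\big(\Theta+\tfrac1{t+1}\big)\Big)z_t+O(\sigma_t),\qquad
\mathcal J=\begin{pmatrix}2J&-J\\ I&0\end{pmatrix},\quad J=(I+\beta H_*)P_* .
\]
The matrix $J$ is symmetric, with eigenvalues $b\in[0,1-\beta\nu]$. So $\mathcal J$ is an orthogonal sum of bounded $2\times2$ blocks of spectral radius $\sqrt b$, and $\|\mathcal J^j\|\leqslant Cq_1^j$ for a constant $q_1\in(0,1)$. In the equivalent norm $\sup_jq_1^{-j}\|\mathcal J^jz\|$, the matrix of step $t$ has norm at most $q_1+C(\Theta+\frac1{t+1})$. For small $\Theta$, any product of $j$ consecutive such matrices therefore has norm at most $Cq_2^j$, with a constant $q_2<1$. Now \eqref{eq:sum} and $\|\varepsilon_t\|\leqslant C(\|\tilde p_t\|+\sigma_t)$ give
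\begin{equation}\label{eq:W}
\sum(t+1)\big(\|p_t\|+\|p_{t+1}\|+\|\tilde p_t\|+\|\varepsilon_t\|\big)\leqslant C(r_0+\Theta^2)\leqslant Cr_0 .
\end{equation}

\emph{Step 2: the Lyapunov function.}
Let $\delta_t(y)$ be the positive part of $E(\xi_t)-E(y)-\ip{h_t}{\xi_t-y}$. We insert $\beta h_t=\xi_t-\theta_{t+1}+\varepsilon_t$ into the bound $E(\theta_{t+1})\leqslant E(\xi_t)+\ip{h_t}{\theta_{t+1}-\xi_t}+\frac L2\beta^2\|h_t\|^2$. With $c_1=(1-\beta L)\beta^2$, this gives
\[
2\beta\big(E(\theta_{t+1})-E(y)\big)+c_1\|h_t\|^2\leqslant\|\xi_t-y\|^2-\|\theta_{t+1}-y\|^2+A_t(y),
\]
where $A_t(y)=2\|\varepsilon_t\|\|\theta_{t+1}-y\|+2\beta\delta_t(y)$. The choices $y=\theta_t$ and $y=\theta^*$ give
\begin{align*}
2\beta F_{t+1}+\|\Delta_{t+1}\|^2+c_1\|h_t\|^2&\leqslant2\beta F_t+\gamma_t^2\|\Delta_t\|^2+A_t(\theta_t),\\
2\beta F_{t+1}+\|u_{t+1}\|^2-\|u_t\|^2&\leqslant\gamma_t(\|u_t\|^2-\|u_{t-1}\|^2)+2\gamma_t\|\Delta_t\|^2+A_t(\theta^*).
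\end{align*}
Define
\begin{align*}
W_t&=(t+3)^2\|\Delta_t\|^2+\tfrac52t(\|u_t\|^2-\|u_{t-1}\|^2)+\tfrac{15}2\|u_t\|^2,\\
V_t&=W_t+\beta\big(2(t+3)^2+5(t+3)\big)F_t .
\end{align*}
Adding the two inequalities with weights $(t+4)^2$ and $\frac52(t+4)$ yields
\begin{equation}\label{eq:V}
V_{t+1}-V_t+\beta(t+1)F_t+(t+9)\|\Delta_t\|^2+c_1(t+4)^2\|h_t\|^2\leqslant\mathcal E_t,
\end{equation}
where $\mathcal E_t=(t+4)^2A_t(\theta_t)+\frac52(t+4)A_t(\theta^*)$. We have $V_0\leqslant Cr_0^2$. Since $\|u_t\|^2-\|u_{t-1}\|^2=2\ip{u_t}{\Delta_t}-\|\Delta_t\|^2$, we also have
\[
W_t\geqslant(t+1)^2\|\Delta_t\|^2-5(t+1)\|\Delta_t\|\|u_t\|+\tfrac{15}2\|u_t\|^2\geqslant\tfrac1{10}\big((t+1)^2\|\Delta_t\|^2+\|u_t\|^2\big).
\]

\emph{Step 3: the errors.}
For $v=\gamma_t\Delta_t$, Taylor's formula gives
\[
E(\theta_t)-E(\xi_t)+\ip{h_t}{v}=\tfrac12\ip v{H_tv}+O(\|\Delta_t\|^3),\qquad P(\theta_t)H_tv=\tilde p_t-p_t+O(\|\Delta_t\|^2).
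\]
By (ii) and (iii), $\ip v{H_tv}\geqslant-\|P(\theta_t)H_tv\|^2/\nu-\omega(\|g_t\|)\|v\|^2$. This proves the first bound below. The second follows from \eqref{eq:key} and $\|P_*-P(\theta_t)\|\leqslant C\Theta$:
\begin{align*}
\delta_t(\theta_t)&\leqslant C\big(\|p_t\|^2+\|\tilde p_t\|^2+\Theta\|\Delta_t\|^2/(t+1)\big),\\
\delta_t(\theta^*)&\leqslant C\big(\|\tilde p_t\|^2+\Theta^2\|h_t\|^2+\Lambda\Theta^2\|h_t\|\big).
\end{align*}
With \eqref{eq:W}, we obtain $\sum\mathcal E_t\leqslant C(r_0\Theta+\Theta^3+\Lambda T\Theta^3)$.

The quantity $F_t$ may be negative. Since $\Psi\geqslant0$, its negative part satisfies $F_t^-\leqslant C(\|p_t\|^2+\Theta^2\|g_t\|^2)$. Thus $\max_{t\leqslant n+1}(t+1)^2F_t^-$ and $\sum(t+1)F_t^-$ are at most $C(r_0^2+\Theta^4)$. Summing \eqref{eq:V}, we conclude that
\[
\Theta^2+\max_{t\leqslant n+1}(t+1)^2|F_t|+\sum(t+1)^2\|h_t\|^2\leqslant C\big(r_0\Theta+\Theta^3+\Lambda T\Theta^3\big).
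\]
Both $\Theta$ and $\Lambda T\Theta$ are at most $CKc$, so the cubic terms can be absorbed when $c$ is small. The left side is then at most $C_2r_0^2$, with $C_2$ independent of $K$. Taking $K^2\geqslant C_2$ closes the induction. The gradient bound follows from $\|g_{t+1}\|\leqslant2\|h_t\|$.
\end{proof}

\subsection{Sharpness of the radius and the choice of the index}
The following examples leave $\B$, outside of which the assumptions say nothing about $E$.

\begin{theorem}[sharpness]\label{thm:sharp}
Let $L=M=\nu=\rho=\Gamma=1$, $0<\Lambda\leqslant1$, $0<\beta<1$ and $s,m\geqslant0$. Consider \eqref{eq:euler} with exact eigenvectors. There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] If $0<r_0<1$ and $\Lambda r_0\sqrt{\log(1/\mu)}\geqslant C$, then in some dimension there is a smooth energy satisfying Assumptions \ref{ass:A} and \ref{ass:B} for which $s$-HiSD leaves $\B$ from a point at distance $r_0$ from $\theta^*$.
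\item[(b)] If $m\geqslant1$ and $\mu\leqslant1/C$, there is a smooth energy satisfying the same assumptions for which $k$-HiSD leaves $\B$ from a point within distance $C\mu$ of $\theta^*$, for every $s<k\leqslant s+m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both energies have the form $E(z,y,x)=-\frac12\|z\|^2+E_0(x)$ with $z\in\R^s$ and $y\in\R^m$. We take $\theta^*=0$ and $\M=\{z=0,\ x=0\}\cap\B$, and start from $z=0$, $y=0$.

(b) Let $\psi$ be smooth, odd and nondecreasing, with $\psi'(0)=1$, and constant on $[1,\infty)$. For $x\in\R$, define $E_0'(x)=A\mu^2\psi(x/(A\mu))e^{-\Lambda x}$. Then $E_0''(0)=\mu$ and $E_0''\geqslant-\Lambda|E_0'|$. For a large absolute $A$ and small $\mu$, we have $|E_0''|,|E_0'''|\leqslant1/2$ on $[-1,1]$. So the assumptions hold. On $[A\mu,1]$, the derivative $E_0'$ has a positive lower bound and $E_0''<0$. The $x$-direction is therefore reflected whenever $k>s$. Starting from $x_0=A\mu$, the sequence $x_{t+1}=x_t+\beta E_0'(x_t)$ passes $1$.

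(a) Here $s$-HiSD is gradient descent for $E_0$. We build a chain of blocks of coordinates. A displacement $R$ of one block moves each of about $(\Lambda R)^{-2}$ coordinates of the next block by about $\Lambda R^2$, and these motions add up to a displacement $2R$.

\emph{Construction.}
Let $\eta=2^{-12}$. Fix a smooth convex $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi'=1$ on $[\eta,\infty)$. For $0\leqslant p\leqslant512$ put $\alpha_p=1-4\eta p\in[\frac12,1]$, and let $b_p(U)=\alpha_p-\phi(\alpha_p+2\eta-U)$. Then $0\leqslant b_p'\leqslant1$, and for $p\geqslant1$,
\begin{equation}\label{eq:b}
b_p(U)\leqslant U-\eta\ \text{ for all }U,\qquad b_p(U)=\alpha_p\ \text{ for }U\geqslant\alpha_{p-1}-2\eta .
\end{equation}
Let $R_j=2^{j-1}r_0$, and let $J$ be the first index with $2R_J\geqslant1$. For $1\leqslant j\leqslant J$ and a large absolute constant $C_0\geqslant1/\eta$, put
\[
n_j=\lceil C_0(\Lambda R_j)^{-2}\rceil,\qquad \delta_j=R_j/\sqrt{8n_j}.
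\]
Block $0$ consists of the coordinate $x_0$. Block $j\geqslant1$ consists of groups $p=1,\dots,512$, each of $n_j$ coordinates. Number these coordinates consecutively as $x_1,\dots,x_D$. Let $\ell_j$ be the sum of the coordinates of block $j$, divided by the square root of their number.

Put $w_i=c_0\delta_1^2\eta^{3i}$, with a small absolute $c_0$. For $i$ in group $p$ of block $j$, define
\[
f_i=w_i\delta_j\big[\phi(b_p(U)-Y_i)+\eta\phi(U-Y_i)\big],\qquad U=\ell_{j-1}/R_j,\quad Y_i=x_i/\delta_j .
\]
Let $f=\sum_if_i$ and $E_0=f+\mu\|x\|^2$. We have $D=O((\Lambda r_0)^{-2})$ and $1/\delta_1=O((\Lambda r_0)^{-2})$. For large $C$, the hypothesis therefore gives $\mu\leqslant w_{D+1}$.

\emph{Verification of the assumptions.}
Since $\delta_1\leqslant\delta_j\leqslant R_j\leqslant1$, the second and third derivatives of $f$ have norm at most $1/2$ when $c_0$ is small. This gives (i) and (ii). The gradient and Hessian of $f$ vanish at $0$, which gives Assumption \ref{ass:B}.

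For (iii), note that $\nabla^2f_i\succeq0$ unless $b_p(U)>Y_i$. In every case,
\[
\nabla^2f_i\succeq-w_i\|\phi''\|_\infty\delta_jR_j^{-2}I\succeq-w_i\|\phi''\|_\infty\Lambda C_0^{-1/2}I .
\]
At a given point, let $i$ be the first index with $b_p(U)>Y_i$, if there is one. By \eqref{eq:b}, $U-Y_i>\eta$, so $-\partial_if_i\geqslant\eta w_i$. The other terms that depend on $x_i$ belong to the next block, and they contribute at most $2\sum_{l>i}w_l\leqslant4\eta^3w_i$ to $|\partial_if|$. Hence $\|\nabla f\|\geqslant\eta w_i/2$. Since $\sum_{l\geqslant i}w_l\leqslant2w_i$, we get $\nabla^2f\succeq-\frac\Lambda2\|\nabla f\|I$ for large $C_0$. Thus $\nabla^2E_0\succeq(\mu-\Lambda\|\nabla E_0\|)I$ on the unit ball, and (iii) holds.

\emph{Reduction to one block.}
Start with $x_0=r_0$ and all other coordinates zero, and suppose that the iterates never leave the unit ball. Put $a_i=\beta w_i/\delta_j$ for $i$ in block $j$. Then $a_{i+1}\leqslant\eta^3a_i$ and $a_i\leqslant\eta/2$.

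Divide time into consecutive phases, one for each group. The phase of a group with last index $i$ lasts $\lceil1/(\eta a_i)\rceil$ steps. Let $T_j$ be the end of the last phase of block $j$, and let $T_0=0$. We prove by induction that $\ell_j\geqslant R_{j+1}$ at time $T_j$. This is true for $j=0$, and for $j=J$ it gives the desired contradiction.

Fix $j\geqslant1$. In the variables $(U,Y)$ of block $j$, the gradient step for the terms $f_i$ of this block is the map $\mathcal G$ given by
\begin{align*}
Y_i&\mapsto Y_i+a_i\big[\phi'(b_p(U)-Y_i)+\eta\phi'(U-Y_i)\big],\\
U&\mapsto U-\frac1{8n_j}\sum_ia_i\big[\phi'(b_p(U)-Y_i)b_p'(U)+\eta\phi'(U-Y_i)\big],
\end{align*}
where $p$ is the group of $i$. For small $c_0$ the Jacobian of $\mathcal G$ has nonnegative entries, so $\mathcal G$ preserves the componentwise order.

The terms of block $j-1$ can only increase $U$. Let $i_j$ be the last index of block $j$. The terms of block $j+1$ and the term $\mu\|x\|^2$ decrease each of $U,Y_i$ by at most $\epsilon=6\eta^3a_{i_j}$ per step. Hence
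\begin{equation}\label{eq:super}
(U,Y)_{t+1}\geqslant\mathcal G((U,Y)_t)-\epsilon\mathbf 1 .
\end{equation}
Since $T_j\leqslant3/(\eta a_{i_j})$, we have $\epsilon T_j\leqslant18\eta^2\leqslant\eta$.

\emph{A comparison sequence.}
Start at time $T_{j-1}$ from $\tilde U=1$, $\tilde Y=0$. During phase $p$ of block $j$, apply
\begin{align*}
\tilde Y_i&\mapsto\tilde Y_i+a_i\big[\phi'(\alpha_p-\tilde Y_i)+\eta\phi'(\tilde U-\tilde Y_i)\big]\quad\text{for $i$ in group $p$},\\
\tilde U&\mapsto\tilde U-\frac1{8n_j}\sum_{i\text{ in block }j}a_i\eta\phi'(\tilde U-\tilde Y_i),
\end{align*}
and keep the other $\tilde Y_i$ fixed. At the end of the phase, reset $\tilde U$ to $\alpha_p$. We claim that $\tilde U\geqslant\alpha_{p-1}-\eta$ during phase $p$, and that $\tilde Y_i\geqslant\alpha_p$ on group $p$ at its end. In particular, the reset lowers $\tilde U$.

To prove this by induction on $p$, we sum $a_i\eta\phi'(\tilde U-\tilde Y_i)$ over the phase. Earlier groups contribute nothing, because $\tilde Y_i\geqslant\alpha_{p-1}\geqslant\tilde U$ there. Later groups contribute at most $4\eta^3\leqslant1$ in total. Now take $i$ in group $p$.
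\begin{itemize}
\item While $\tilde Y_i\leqslant\alpha_p-\eta$, it gains at least $a_i$ per step. There are at most $1/a_i$ such steps, and they contribute at most $\eta$.
\item The other steps contribute at most the further increase of $\tilde Y_i$. This is at most $6\eta$, because $\tilde Y_i$ stops once it reaches $\alpha_{p-1}$.
\end{itemize}
So $\tilde U$ decreases by at most $(7\eta n_j+1)/(8n_j)\leqslant\eta$. Consequently $\tilde Y_i$ gains at least $\eta a_i$ per step while $\tilde Y_i<\alpha_p$, and the phase is long enough for it to reach $\alpha_p$. This proves the claim.

Let $Z_t=(\tilde U,\tilde Y)_t-\epsilon t\mathbf 1$. During phase $p$ its first component is at least $\alpha_{p-1}-2\eta$. By \eqref{eq:b}, every product $\phi'(b_{p'}(U)-Y_i)b_{p'}'(U)$ vanishes at $Z_t$: the second factor vanishes if $p'\geqslant p$, and the first if $p'<p$. The shift by $\epsilon t\mathbf 1$ leaves $U-Y_i$ unchanged and increases $\alpha_p-Y_i$. Therefore $Z_{t+1}\leqslant\mathcal G(Z_t)-\epsilon\mathbf 1$.

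At time $T_{j-1}$ we have $U\geqslant1$ by the induction hypothesis, and $Y_i\geqslant-\epsilon T_{j-1}$ by \eqref{eq:super}. Order preservation gives $(U,Y)_t\geqslant Z_t$ for $T_{j-1}\leqslant t\leqslant T_j$. At time $T_j$, every $Y_i$ is thus at least $\frac12-\eta\geqslant\frac14$, and
\[
\ell_j\geqslant\tfrac14\sqrt{512\,n_j}\,\delta_j=2R_j=R_{j+1}. \qedhere
\]
\end{proof}

\section{Application to lattice energies}\label{sec:4}
Let $\mathbb T=(\mathbb Z/N\mathbb Z)^n$, and consider fields $\theta:\mathbb T\to\R^b$ with the unnormalized $\ell^2$ norm. Let $G$ be a closed group of Euclidean motions of $\R^b$, acting on all sites simultaneously. We regard elements of its Lie algebra $\mathfrak g$ as affine vector fields. Consider
\[
E(\theta)=\sum_{x\in\mathbb T}V_x\big((\theta(y))_{y\in x+\mathcal S}\big),
\]
where $\mathcal S\subset\mathbb Z^n$ is finite and each $V_x$ is $G$-invariant. Examples are crystals, where $G$ consists of translations, and lattice Ginzburg--Landau models, where it consists of rotations. For $\varphi:\mathbb T\to\mathfrak g$, let $\varphi\theta$ be the field $x\mapsto\varphi(x)\theta(x)$, and let $D\varphi$ collect the nearest-neighbor differences of $\varphi$.

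\begin{assumption}\label{ass:G}
The point $\theta^*$ is critical, and there are constants $c_0,C_0>0$, independent of $N$, such that:
\begin{enumerate}
\item[(i)] $\|\theta^*\|_\infty\leqslant C_0$, and on $\{\|\theta-\theta^*\|_\infty\leqslant1\}$ each $V_x$ is $C^3$, with derivatives of orders one to three bounded by $C_0$;
\item[(ii)] $\lambda_s(\theta^*)\leqslant-c_0$;
\item[(iii)] on a subspace $\mathcal Y$ of codimension $s$ there is a linear map $u\mapsto\varphi$ with
\[
\|\varphi\|\leqslant C_0\|u\|,\qquad \ip u{H_*u}\geqslant c_0\big(\|u-\varphi\theta^*\|^2+\|D\varphi\|^2\big).
\]
\end{enumerate}
\end{assumption}

Condition (iii) says that the only soft modes are slowly varying symmetry operations, and that these have positive stiffness. For a crystal one takes $\varphi=u$. The condition is then the supercell form of the saddle stability condition of Braun, Duong and Ortner \cite[(2.28)]{BDO}.

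\begin{theorem}[size-independent convergence]\label{thm:lattice}
Let $n\geqslant3$, or let $n=2$ and $G$ be abelian. Under Assumption \ref{ass:G}, Assumptions \ref{ass:A} and \ref{ass:B} hold with $L,M,\nu,\rho,\Gamma$ independent of $N$, and with
\[
\Lambda=CN^{-n/2},\qquad\mu=cN^{-2},\qquad\M=G\theta^*\cap\B .
\]
Consequently, if Assumption \ref{ass:S} holds and $r_0\leqslant c$, the scheme \eqref{eq:euler} converges to a point of $G\theta^*$ and satisfies \eqref{eq:rates} for all $t$. The bounds of Theorem \ref{thm:nes} hold for $t\leqslant N^{n/2}$, and for all $t$ if $G$ consists of translations. All constants are independent of $N$.
\end{theorem}

\begin{proof}
Here the constants may also depend on $n,b,G,\mathcal S,c_0,C_0$. For small $\rho$, parts (i) and (ii) of Assumption \ref{ass:A} follow from the finite range of the interaction and $\|\cdot\|_\infty\leqslant\|\cdot\|$. We prove part (iii) by the classical device behind Ward identities, a symmetry operation that depends on the site.

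Fix $\theta\in\B$ and $u\in\mathcal Y$. Put $w=u-\varphi\theta^*$ and $\mathcal N^2=\|w\|^2+\|D\varphi\|^2$. Write $\varphi=\bar\varphi+\tilde\varphi$, where $\bar\varphi$ is the mean, so that $|\bar\varphi|\leqslant CN^{-n/2}\|u\|$. The discrete Poincar\'e, Ladyzhenskaya and Sobolev inequalities give
\begin{equation}\label{eq:sob}
\|\tilde\varphi\|\leqslant CN\|D\varphi\|,\qquad
\|\tilde\varphi\|_{\ell^4}^2\leqslant C\|\tilde\varphi\|\|D\varphi\|,\qquad
\|\tilde\varphi\|_\infty\leqslant C\|D\varphi\| .
\end{equation}
The first two hold for $n\geqslant2$, and the last for $n\geqslant3$.

Consider the curve $\theta^\epsilon(x)=e^{\epsilon\tilde\varphi(x)}(\theta(x)+\epsilon w(x))$. Its velocity at $\epsilon=0$ is $v=w+\tilde\varphi\theta$. Its acceleration $a$ satisfies $|a|\leqslant C(|\tilde\varphi|^2+|\tilde\varphi||w|)$ at each site, so $\|a\|\leqslant C\|u\|\mathcal N$ by \eqref{eq:sob}. Let
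\[
Q(\theta)=\frac{d^2}{d\epsilon^2}E(\theta^\epsilon)\Big|_{\epsilon=0}=\ip v{H(\theta)v}+\ip{g(\theta)}a .
\]
By invariance, we may apply $e^{-\epsilon\tilde\varphi(x)}$ to all the arguments of $V_x$. With $\delta=\varphi(y)-\varphi(x)$, we have, in homogeneous coordinates,
\[
e^{-\epsilon\tilde\varphi(x)}e^{\epsilon\tilde\varphi(y)}=I+\epsilon\delta+\tfrac12\epsilon^2\big(\delta^2-[\tilde\varphi(x),\delta]\big)+O(\epsilon^3).
\]
The contribution of $V_x$ to $Q(\theta)$ is therefore a quadratic form in the values $w(y)$ and the differences $\delta$, plus a linear form in the commutators. Its coefficients are Lipschitz functions of $\theta|_{x+\mathcal S}$. Hence
\[
|Q(\theta)-Q(\theta^*)|\leqslant C\|\theta-\theta^*\|_\infty\mathcal N^2+C\|\theta-\theta^*\|\|\tilde\varphi\|_\infty\|D\varphi\| ,
\]
and the last term is absent when $G$ is abelian. In both cases of the theorem, the difference is at most $C\rho\mathcal N^2$.

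Differentiating the identity $\ip{g(\theta)}{\bar\varphi\theta}=0$ with respect to $\theta$ gives
\begin{equation}\label{eq:ward}
\|H(\theta)(\bar\varphi\theta)\|\leqslant C|\bar\varphi|\|g(\theta)\| .
\end{equation}
In particular $H_*(\bar\varphi\theta^*)=0$, so $Q(\theta^*)=\ip u{H_*u}\geqslant c_0\mathcal N^2$. For small $\rho$, it follows that
\[
\ip v{H(\theta)v}\geqslant\tfrac12c_0\mathcal N^2-C\|g(\theta)\|\|u\|\mathcal N\geqslant-C\|g(\theta)\|^2\|u\|^2 .
\]
Let $u'=v+\bar\varphi\theta=w+\varphi\theta$. The map $u\mapsto u'$ is linear, and $\|u'-u\|\leqslant C\rho\|u\|\leqslant\frac12\|u\|$. So its range has codimension $s$. By \eqref{eq:ward},
\[
\ip{u'}{H(\theta)u'}\geqslant-C\big(N^{-n/2}\|g(\theta)\|+\|g(\theta)\|^2\big)\|u'\|^2 .
\]
The Courant--Fischer theorem now gives Assumption \ref{ass:A}(iii). If $G$ consists of translations, the left side of \eqref{eq:ward} vanishes, and we may take $\Lambda=0$.

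The action of $G$ is proper and isometric. The orbit $G\theta^*$ is thus a closed submanifold, of some dimension $m$, along which the spectrum of $H$ is constant. If $u\in\mathcal Y$ is orthogonal to the orbit at $\theta^*$, then
\[
\|u\|\leqslant\|u-\bar\varphi\theta^*\|=\|w+\tilde\varphi\theta^*\|\leqslant CN\mathcal N .
\]
Hence $\lambda_{s+m+1}\geqslant cN^{-2}$ on the orbit. Finally, $\Lambda\sqrt{\log(1/\mu)}$ and $\Lambda N^{n/2}$ are bounded uniformly in $N$, so Theorems \ref{thm:mb} and \ref{thm:nes} apply.
\end{proof}

\begin{remark}[an explicit example]
Take the XY model $E=\sum_{x\sim y}(1-\cos(\theta(x)-\theta(y)))$ with $n\geqslant3$ and $N\geqslant5$. Let $\theta^*$ equal $\pi$ at the origin and $0$ elsewhere. Then $\ip u{H_*u}=S_1-S_0$, where $S_0$ sums the squared differences of $u$ over the $2n$ edges at the origin, and $S_1$ sums them over all other edges. In particular $\lambda_1\leqslant-2n$.

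Let $\mathcal Y$ consist of the fields for which $u(0)$ is the mean of the neighboring values. Two non-opposite neighbors $y,y'$ of the origin are joined by two edges through $y+y'$, which contribute at least $\frac12(u(y)-u(y'))^2$ to $S_1$. Summing over these pairs gives $S_1\geqslant(n-1)S_0$ on $\mathcal Y$, so $\ip u{H_*u}\geqslant\frac13\|Du\|^2$ there. Assumption \ref{ass:G} therefore holds with $s=1$ and $\varphi=u$.

Since $H_*$ is bounded above by the graph Laplacian, the gap is indeed of order $N^{-2}$. The radius in \cite{LYZZ} is of order $N^{-4}$ for this example, whereas that of Theorem \ref{thm:lattice} is a constant.
\end{remark}

\section{Concluding remarks}\label{sec:5}
When the unstable eigenvalues are separated from zero, the local behavior of $s$-HiSD is controlled by a bound on the remaining negative curvature in terms of the gradient. Given such a bound, the smallest positive eigenvalue affects the guaranteed radius only through the sharp factor $\sqrt{\log(1/\mu)}$. For the lattice energies of Section \ref{sec:4} it does not affect the radius at all. The freedom to raise the index up to $s+m$ does not have this uniformity in general.

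Our results are local, concern the discrete schemes, and have constants that depend on $\nu$. We do not know whether the horizon $1/(\Lambda r_0)$ for acceleration is optimal. We also leave open whether the radius is independent of $N$ for nonabelian symmetries in dimension two.

\begin{thebibliography}{99}\small
\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet and P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, Math. Program. 168 (2018).
\bibitem{BDO} J. Braun, M. H. Duong and C. Ortner, Thermodynamic limit of the transition rate of a crystalline defect, arXiv:1810.11643.
\bibitem{CD} A. Chambolle and C. Dossal, On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm'', J. Optim. Theory Appl. 166 (2015).
\bibitem{DK} C. Davis and W. M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970).
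\bibitem{DMT} M. Degiovanni, A. Marino and M. Tosques, Evolution equations with lack of convexity, Nonlinear Anal. 9 (1985).
\bibitem{DS} Q. Du and B. Shi, Convergence analysis of the discrete constrained saddle dynamics and their momentum variants, arXiv:2601.22341.
\bibitem{EZ} W. E and X. Zhou, The gentlest ascent dynamics, Nonlinearity 24 (2011).
\bibitem{GLZ} W. Gao, J. Leng and X. Zhou, An iterative minimization formulation for saddle point search, SIAM J. Numer. Anal. 53 (2015).
\bibitem{GSW} J. Goldstone, A. Salam and S. Weinberg, Broken symmetries, Phys. Rev. 127 (1962).
\bibitem{GOP} N. Gould, C. Ortner and D. Packwood, An efficient dimer method with preconditioning and linesearch, arXiv:1407.2817.
\bibitem{HJ} G. Henkelman and H. J\'onsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, J. Chem. Phys. 111 (1999).
\bibitem{HSZZ} B. Huang, H. Su, L. Zhang and J. Zhao, Computing saddle points in stiff problems via a preconditioned high-index saddle dynamics method, arXiv:2603.25390.
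\bibitem{LO} A. Levitt and C. Ortner, Convergence and cycling in walker-type saddle search algorithms, SIAM J. Numer. Anal. 55 (2017).
\bibitem{LYZ} Y. Lin, J. Yin and L. Zhang, Symmetry-reduced high-index saddle dynamics for saddle point search under continuous symmetries, arXiv:2611.31930.
\bibitem{LiuZZ} Y. Liu, L. Zhang and J. Zhao, Neural network-based high-index saddle dynamics method for searching saddle points and solution landscape, preprint (2024).
\bibitem{LYZZ} T. Luo, J. Yin, L. Zhang and S. Zhang, Convergence of high-index saddle dynamics for degenerate saddle points on critical manifolds, arXiv:2602.01883.
\bibitem{LZZ} Y. Luo, L. Zhang and X. Zheng, Accelerated high-index saddle dynamics method for searching high-index saddle points, J. Sci. Comput. 102 (2025).
\bibitem{LZCZ} Y. Luo, X. Zheng, X. Cheng and L. Zhang, Convergence analysis of discrete high-index saddle dynamics, SIAM J. Numer. Anal. 60 (2022).
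\bibitem{Nes} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{Pol} R. A. Poliquin, Integration of subdifferentials of nonconvex functions, Nonlinear Anal. 17 (1991).
\bibitem{SZZZ} B. Shi, L. Zhang, X. Zheng and S. Zhu, Asymptotic stability of high-index saddle dynamics, arXiv:2611.09049.
\bibitem{SZZ} H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946.
\bibitem{SBC} W. Su, S. Boyd and E. J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).
\bibitem{PRL} J. Yin, Y. Wang, J. Z. Y. Chen, P. Zhang and L. Zhang, Construction of a pathway map on a complicated energy landscape, Phys. Rev. Lett. 124 (2020).
\bibitem{YZZ} J. Yin, L. Zhang and P. Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points, SIAM J. Sci. Comput. 41 (2019).
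\bibitem{SCS} J. Yin, L. Zhang and Z. Zhang, Subspace curvature-scaling high-index saddle dynamics for accelerating ill-conditioned saddle point searches, arXiv:2607.03030.
\end{thebibliography}

\appendix
\section{Proofs of lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Fix $y\ne x$ and $a>\varpi(2\|\nabla f(x)\|)$. Choose a smooth convex $\chi$ on $[0,R^2/2)$ with $\chi(\sigma)=a\sigma$ for $\sigma\leqslant\frac12\|y-x\|^2$ and $\chi(\sigma)\to\infty$ as $\sigma\to R^2/2$. The function
\[
F(z)=f(z)-\ip{\nabla f(x)}{z-x}+\chi\big(\tfrac12\|z-x\|^2\big)
\]
has compact sublevel sets in $B(x,R)$. Let $z$ be a critical point of $F$, and put $b=\chi'(\frac12\|z-x\|^2)\geqslant a$. Then
\[
\nabla f(z)=\nabla f(x)-b(z-x),\qquad\nabla^2F(z)\succeq\big(b-\varpi(\|\nabla f(z)\|)\big)I .
\]
If $b\|z-x\|\leqslant\|\nabla f(x)\|$, then $\varpi(\|\nabla f(z)\|)\leqslant\varpi(2\|\nabla f(x)\|)<b$. Otherwise $\|\nabla f(z)\|<2bR$, and again $\varpi(\|\nabla f(z)\|)<b$. So every critical point of $F$ is a nondegenerate local minimum.

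The basins of these minima under the gradient flow of $F$ are open and disjoint, and they cover the ball. By connectedness there is only one critical point, namely $x$. Hence $F(y)\geqslant F(x)$. Letting $a$ decrease to $\varpi(2\|\nabla f(x)\|)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
We have $DX=I+\frac2\nu P_*H$. The matrix $D_*=DX(\theta^*)$ is symmetric. It is the identity on $\ker P_*$ and is at most $-I$ on $\Ran P_*$, so $\|D_*^{-1}\|\leqslant1$. On $B(\theta^*,\rho_0)$ we have $\|DX-D_*\|\leqslant\frac12$. Hence $X$ is a diffeomorphism of this ball onto a set containing $B(\theta^*,\rho_0/2)$, and its inverse is $2$-Lipschitz. Since $\nabla\Psi=DX^\top g$, the function $f=\Psi\circ X^{-1}$ is $C^2$, with
\[
\nabla f(X(\theta))=g(\theta),\qquad \ip{DXu}{\nabla^2f\,DXu}=\ip u{Hu}+\tfrac2\nu\|P_*Hu\|^2 .
\]

For every $z\in\Ran P_*$ we have $\ip z{Hz}\leqslant-\frac\nu2\|z\|^2$, and therefore
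\[
\ip{u+z}{H(u+z)}\leqslant\ip u{Hu}+2\|P_*Hu\|\|z\|-\tfrac\nu2\|z\|^2\leqslant\ip u{Hu}+\tfrac2\nu\|P_*Hu\|^2 .
\]
Since $\|P(\theta)-P_*\|\leqslant\frac12$, we can choose $z$ with $P(\theta)(u+z)=0$ and $\|z\|\leqslant2\|u\|$. By Assumption \ref{ass:A}(iii), the left side is then at least $-9\omega(\|g\|)\|u\|^2$. As $\|u\|\leqslant2\|DXu\|$, we obtain $\nabla^2f\succeq-36\,\omega(\|\nabla f\|)I$.

Apply Lemma \ref{lem:two} with $\varpi=36\omega$ and $R=\min\{\rho_0/4,1/(144\Gamma)\}$. For $x,x'\in B(\theta^*,R/2)$ it gives
\begin{equation}\label{eq:fkey}
f(x')\geqslant f(x)+\ip{\nabla f(x)}{x'-x}-72\,\omega(\|\nabla f(x)\|)\|x'-x\|^2 .
\end{equation}
Substituting $x=X(\theta)$ and $x'=X(\theta')$ and completing the square gives \eqref{eq:key}. Taking $\theta=\theta^*$ gives $\Psi\geqslant0$. Applying \eqref{eq:key} in both directions to two critical points shows that their energies agree.
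\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:desc}]
Put $\epsilon=\|\theta-\theta^*\|+\|Q-P_*\|$, $g=g(\theta)$ and $R_*=I-2P_*$. The step is $\Delta=-\beta R_*g+O(\epsilon\|g\|)$. For $\sigma\in[0,1]$, the identity $\nabla\Psi=DX^\top\nabla E$ gives
\[
\nabla\Psi(\theta+\sigma\Delta)=D_*(I-\sigma\beta R_*H_*)g+O(\epsilon\|g\|).
\]
Integrating along the step, we get
\[
\Psi(\theta+\Delta)-\Psi(\theta)=-\beta\big\langle g,R_*D_*\big(I-\tfrac\beta2R_*H_*\big)g\big\rangle+O(\epsilon\|g\|^2).
\]
The matrices $R_*,D_*,H_*$ commute, $R_*D_*\succeq I$, and $I-\frac\beta2R_*H_*\succeq\frac12I$. This proves the descent estimate for small $\epsilon$. Since $\Psi(\theta+\Delta)\geqslant0$, we get $\|g\|^2\leqslant4\Psi(\theta)/\beta$. The bound on $|E-E^*|$ then follows from the definition of $\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eb}]
Any $\theta'\in B(\theta^*,\rho/3)$ has a nearest point $\hat\theta'\in\M$, and $\theta'-\hat\theta'$ is orthogonal to $T_{\hat\theta'}\M=\ker H(\hat\theta')$. With $\delta=\dist(\theta',\M)$, Taylor's formula gives $\|g(\theta')\|\geqslant\mu\delta-\frac M2\delta^2$. Thus
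\begin{equation}\label{eq:tube}
\|g(\theta')\|\geqslant\mu\delta/2\qquad\text{if }\delta\leqslant\mu/M .
\end{equation}
We shall join $\theta^*$ to $\theta$ by a path in $B(\theta^*,\rho/3)$ on which $\|g\|<\mu^2/(2M)$. By \eqref{eq:tube}, such a path never reaches distance $\mu/M$ from $\M$, and the first assertion follows.

Let $r$ be a small constant, and assume that $x=X(\theta)$ satisfies $\|x-\theta^*\|\leqslant r$. Choose $\epsilon$ with $\|g(\theta)\|<\epsilon<\mu^2/(4M)$. Put $a=\epsilon/r$ and
\[
y_\sigma=\theta^*+\sigma\big(x+g(\theta)/a-\theta^*\big),\qquad0\leqslant\sigma\leqslant1 .
\]
Let $z_\sigma$ minimize $F_\sigma=f+\frac a2\|\cdot-y_\sigma\|^2$ over the closed ball of radius $5r$ about $\theta^*$. Since $f\geqslant0=f(\theta^*)$, we have $\|z_\sigma-y_\sigma\|\leqslant\|\theta^*-y_\sigma\|\leqslant2r$. So $z_\sigma$ is an interior point, and $\|\nabla f(z_\sigma)\|=a\|z_\sigma-y_\sigma\|\leqslant2\epsilon$.

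Conversely, let $z$ be any critical point of $F_\sigma$ with $\|z-y_\sigma\|\leqslant2r$. By \eqref{eq:fkey},
\[
F_\sigma(z')-F_\sigma(z)\geqslant a\big(\tfrac12-288\,\Gamma r\big)\|z'-z\|^2
\]
on the ball, so $z$ is the unique minimizer when $r$ is small. Hence $z_\sigma$ is unique and depends continuously on $\sigma$, with $z_0=\theta^*$ and $z_1=x$. The required path is $X^{-1}(z_\sigma)$.

Finally, apply \eqref{eq:key} with $\theta'$ the nearest point of $\M$ to $\theta$, which has energy $E^*$. This gives $\Psi(\theta)\leqslant C\|g(\theta)\|\dist(\theta,\M)+C\|g(\theta)\|^2\leqslant C\|g(\theta)\|^2/\mu$.
\end{proof}

\end{document}
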